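# A Square-Root Law for Learning from Monochromatic Rectangles

Claude

*Autonomous unpublished manuscript*

## Abstract

How far can large monochromatic rectangles separate statistical-query learning from dimension complexity? Consider finite classes whose truth tables have a monochromatic rectangle of mass at least $1/\rho$ under every product distribution. Mausberg showed that they are learnable under every marginal, and gave examples on $Q$ points with constant $\rho$ and dimension $\Theta(Q^{1/3})$. We show that, for $\rho$ above an absolute constant, the limits of both results are governed by $\sqrt\rho$. Up to constant factors, the largest possible dimension is $Q^{1-\Theta(1/\sqrt\rho)}$, for ordinary representations and for probabilistic ones at fixed error below $1/2$. In particular, dimension $\Omega(Q)$ is possible exactly when $\rho=\Omega(\log^2Q)$. Polynomially many queries of tolerance $\Omega(\varepsilon/\sqrt\rho)$ suffice for improper learning to error $\varepsilon$, and this tolerance is optimal up to the square root of a logarithm. For proper learning, the worst-case exponent of $1/\varepsilon$ in the cost is $\Theta(\sqrt\rho)$. The extremal tables for dimension and proper learning are random flips of a random submatrix of disjointness. The upper bounds come from packing rectangles in the factorization norm. Computation is not charged.

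**Keywords:** Statistical queries, dimension complexity, sign-rank, monochromatic rectangles, proper learning

## 1. Introduction

How much do the monochromatic rectangles of a class say about its learnability and its dimension? Call a finite class a *$\rho$-class* if, under every product distribution on hypotheses and points, its table has a monochromatic rectangle of mass at least $1/\rho$. Mausberg (2026) proved that a $\rho$-class with $K$ hypotheses is learnable from $O(\rho\log(K/\varepsilon))$ statistical queries of tolerance $\Omega(\varepsilon/(\rho\log(1/\varepsilon)))$. The same paper sharpened a count of Hatami et al. (2022) to obtain $2^{15}$-classes on $Q$ points with dimension $\Theta(Q^{1/3})$, and learned these classes properly. This answered a question of Feldman et al. (2026). It leaves open how large the dimension of a $\rho$-class can be, what tolerance is needed, and whether the general learner can be made proper.

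All three answers depend on $\sqrt\rho$. The largest dimension is $Q^{1-\Theta(1/\sqrt\rho)}$. Thus a table can have sign-rank linear in its side length while every product distribution sees a monochromatic rectangle of mass $1/\log^2Q$, and no larger order of mass permits this. The best tolerance for polynomially many queries is $\varepsilon/\sqrt\rho$, up to the square root of a logarithm. Proper learning costs $\varepsilon^{-\Theta(\sqrt\rho)}$ in the worst case, so it can be exponentially harder than improper learning.

To our knowledge, $Q^{1/3}$ was the best bound stated for constant $\rho$. The exponent can be pushed towards one by flipping the biclique-free point–hyperplane configurations of Brass and Knauer (2003), but the available rectangle guarantee then decays exponentially in the ambient dimension. That route does not improve on an exponent of $1-O(1/\log\rho)$. Sherstov (2008) obtained exponents close to one at constant classical SQ dimension, without a guarantee on rectangles. In the other direction, Alon et al. (2016) bound the sign-rank of a $Q\times Q$ table of fixed VC dimension $v$ by $O(Q^{1-1/v})$. A $\rho$-class can have VC dimension $\Omega(\rho)$, so this saves only $O(1/\rho)$ in the exponent. The separations of Patel (2026), Barzilai (2026), and Chen et al. (2026) between learning and dimension use different classes and do not address these extremal questions.

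### 1.1. Proof overview

The construction uses no geometry. Give each row and each column a random word of length $L\approx\log Q$ over an alphabet of size $q\approx\sqrt\rho$. Force an entry to be positive if its two words agree in some position, and leave the other entries free. A distribution without heavy atoms has nearly uniform letters in a typical position. Hence some letter in some position has mass $\Omega(1/q)$ on both sides, which gives a positive rectangle of mass $\Omega(1/q^2)$. Yet each position forces only a $1/q$ fraction of the entries. A fraction $Q^{-O(1/q)}$ therefore stays free, and random signs on these entries force high dimension.

The upper bounds show that this quadratic gap occurs in every $\rho$-class. We pack rectangles of mass about $1/\rho$ into one nonnegative matrix of factorization norm at most one and mean at least $1/(2\sqrt\rho)$. Grothendieck's inequality lets a single random query test all of them at once, which gives the improper learner. A density increment then covers all but a $\delta$ fraction of the table at norm $\delta^{-O(\sqrt\rho)}$. This gives the proper learner. It also gives the dimension bound, because the few uncovered entries in each row can be corrected inside one fixed subspace.

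### 1.2. Main result

We write $\mathrm{dc}$, $\mathrm{dc}^{\mathrm{pr}}$, and $\mathrm{dc}_\eta$ for ordinary, exact probabilistic, and expected-error dimension, as defined in Section 2. A learner makes $m$ queries of tolerance $\tau$ and must reach expected error $\varepsilon$ under every marginal and every valid oracle.

**Theorem 1 (Square-root law)** *There are absolute constants $c,C,\rho_0>0$ such that the following hold for all $\rho\ge\rho_0$ and $0<\varepsilon\le1/32$.*

*(a) Every $\rho$-class on $Q$ points, with any number of hypotheses, has*
$$\mathrm{dc}\le C\,Q^{1-1/(260\sqrt\rho)}.$$
*For every $Q\ge2$ and $0\le\eta<1/2$, some $\rho$-class with $K=Q$ has*
$$\min\{\mathrm{dc},\ \mathrm{dc}^{\mathrm{pr}},\ \mathrm{dc}_\eta\}=\Omega_\eta\big(Q^{1-43/\sqrt\rho}\big).$$

*(b) Every $\rho$-class has a randomized improper learner with*
$$m=O(\rho\,\varepsilon^{-2}\log K),\qquad \tau=\varepsilon/(32\sqrt\rho).$$
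*On some $\rho$-class with $\log_2K\le\rho$, every learner has $m\ge\frac16\exp\big(\rho\tau^2/(512\varepsilon^2)\big)$.*

*(c) Every $\rho$-class has a randomized proper learner with $m/\tau^2\le\varepsilon^{-C\sqrt\rho}\ln K$. On some $\rho$-class, depending on $\rho$ and $\varepsilon$, every proper learner has $m/\tau^2\ge\varepsilon^{-c\sqrt\rho}\ln K$.*

**Proof** Part (a) is Theorems 4 and 7. Part (b) is Theorem 9 and Proposition 10. Part (c) is Theorem 11. ∎

Take $K=Q=2^n$. For any fixed $\alpha>0$, a large constant $\rho$ gives dimension $\Omega(2^{(1-\alpha)n})$ with $O_{\alpha,\varepsilon}(n)$ queries of constant tolerance. The incidence classes have dimension $\Theta(2^{n/3})$ at the same query order. Taking $\rho=n^2$ instead gives dimension $\Omega(2^n)$, the largest order possible for any class, with $O(n^3/\varepsilon^2)$ queries of tolerance $\varepsilon/(32n)$.

## 2. Models and tools

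A class $\mathcal H$ consists of $K\ge2$ indexed functions $h:X\to\{-1,+1\}$, possibly with repetitions, where $|X|=Q\ge2$. Its table is $A(h,z)=h(z)$. Following Hatami et al. (2022), put
$$\mathrm{rect}(\mathcal H)=\inf_{\nu,\mu}\ \max_{T\times S\text{ monochromatic}}\nu(T)\mu(S),$$
where $\nu$ and $\mu$ range over distributions on rows and on points. A $\rho$-class is one with $\mathrm{rect}(\mathcal H)\ge1/\rho$, where $\rho\ge1$. We set $\mathrm{sign}(0)=+1$.

**Statistical queries.** An instance is a marginal $D$ on $X$ together with a target $h^*\in\mathcal H$. The loss of a predictor $g$ is $\Pr_{z\sim D}[g(z)\ne h^*(z)]$. A valid oracle answers a query $\psi:X\times\{-1,+1\}\to[-1,1]$ to within $\tau$ of $\mathbb E_D\psi(z,h^*(z))$ (Kearns, 1998). It may adapt to the past, but it does not see the learner's future coins. A learner knows the class and makes at most $m$ queries. Its expected loss must be at most $\varepsilon$ for every instance and every valid oracle. It is *proper* if its output belongs to $\mathcal H$.

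**Dimension.** The dimension $\mathrm{dc}(\mathcal H)$ is the sign-rank of $A$. Equivalently, it is the least dimension of a subspace of $\mathbb R^X$ that contains, for each $h$, a vector $f$ with $h(z)f(z)>0$ everywhere. For $\phi:X\to\mathbb R^d$, let $\mathcal E_\phi(D,h)$ be the least loss of a predictor $\mathrm{sign}\langle w,\phi\rangle$ on the instance $(D,h)$. Then $\mathrm{dc}^{\mathrm{pr}}$ and $\mathrm{dc}_\eta$ are the least $d\ge1$ for which a single law on such maps satisfies, respectively,
$$\Pr_\phi[\mathcal E_\phi(D,h)=0]\ge\tfrac12\qquad\text{and}\qquad\mathbb E_\phi\,\mathcal E_\phi(D,h)\le\eta$$
for all instances. These are the notions used by Mausberg (2026). Both are at most $\mathrm{dc}$, and $\mathrm{dc}\le Q$. Appending a constant feature caps $\mathcal E_\phi$ at $1/2$, so
$$\mathrm{dc}_{1/4}\le\mathrm{dc}^{\mathrm{pr}}+1\le2\,\mathrm{dc}^{\mathrm{pr}}.\tag{1}$$

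**Cited results.** The factorization norm $\gamma_2$ is the matrix norm whose unit ball consists of the matrices $(\langle u_i,v_j\rangle)_{i,j}$ with $\|u_i\|_2,\|v_j\|_2\le1$. We use Hoeffding's inequality, the minimax theorem for continuous convex–concave functions on compact convex sets, and the following three results.

- *Grothendieck's inequality*, in dual form (see Linial and Shraibman, 2009). If $\gamma_2(B)\le1$, there are jointly distributed random sign vectors $\sigma,\psi$ with $B(i,j)=2\,\mathbb E[\sigma(i)\psi(j)]$ for all $i,j$.
- *Widths of the Euclidean ball* (Kashin, 1977; Garnaev and Gluskin, 1984). There is an absolute constant $C_0$ such that, for all integers $1\le j\le Q$, some subspace $E\subseteq\mathbb R^Q$ of dimension at most $j$ satisfies
$$\min_{f\in E}\|x-f\|_\infty\le C_0\sqrt{\ln(eQ/j)/j}\;\|x\|_2\qquad(x\in\mathbb R^Q).\tag{2}$$
- *Warren's theorem* (1968). If $1\le v\le I$, then $I$ quadratic polynomials in $v$ real variables attain at most $(8eI/v)^v$ strict sign patterns.

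## 3. Packing monochromatic rectangles

Call a matrix $M$ on $\mathcal H\times X$ a *soft rectangle* if
$$M\ge0,\qquad\gamma_2(M)\le1,\qquad\gamma_2(A\circ M)\le1,$$
where the first inequality and the product $\circ$ are entrywise. The soft rectangles form a compact convex set $\mathcal M$. It contains the indicator of every monochromatic rectangle, and it also contains matrices of much larger mean.

**Lemma 2 (Packing)** *In a $\rho$-class, for all $\nu,\mu$ there is $M\in\mathcal M$ with $\mathbb E_{\nu\times\mu}M\ge1/(2\sqrt\rho)$.*

**Proof** We choose monochromatic rectangles $T_j\times S_j$ and weights $\lambda_j>0$ one at a time. Put
$$u_h=\Big(\sqrt{\lambda_j/\nu(T_j)}\;\mathbf 1_{T_j}(h)\Big)_j,\qquad v_z=\Big(\sqrt{\lambda_j/\mu(S_j)}\;\mathbf 1_{S_j}(z)\Big)_j .$$
We keep all these norms at most one, and call a row or point *full* when its norm equals one. After $j$ steps,
$$\mathbb E_\nu\|u_h\|^2=\mathbb E_\mu\|v_z\|^2=\Lambda_j:=\lambda_1+\dots+\lambda_j\le1 .$$

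Suppose $\Lambda_{j-1}<1$. The rows that are not full have mass at least $1-\Lambda_{j-1}$, and so do the points that are not full. Conditioning on these two sets gives a monochromatic rectangle inside them with
$$\nu(T_j)\mu(S_j)\ge(1-\Lambda_{j-1})^2/\rho .$$
Take $\lambda_j$ as large as the norm constraints allow. Each step fills a new row or point, so the process ends, with total weight one.

Let $M(h,z)=\langle u_h,v_z\rangle$. Multiplying the $j$th coordinate of every $v_z$ by the color of $T_j\times S_j$ factors $A\circ M$, so $M\in\mathcal M$. Finally,
$$\mathbb EM=\sum_j\lambda_j\sqrt{\nu(T_j)\mu(S_j)}\ge\frac1{\sqrt\rho}\sum_j\lambda_j(1-\Lambda_{j-1})\ge\frac1{\sqrt\rho}\int_0^1(1-s)\,ds=\frac1{2\sqrt\rho}.\qquad∎$$

Hatami et al. (2022) used a mixture of rectangles to bound the average margin below by $\mathrm{rect}(\mathcal H)$. Lemma 2 gains a square root by balancing the norm spent on the two sides of each rectangle. The next theorem gives the cost of covering almost the whole table.

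**Theorem 3 (Covering)** *Let $\mathcal H$ be a $\rho$-class, let $0<\delta<1$, and put $\Gamma_\delta=4\sqrt\rho\;\delta^{-32\sqrt\rho}$.*

*(i) For every $\mu$, some $M\in\mathcal M$ satisfies $\mathbb E_{z\sim\mu}(1-\Gamma_\delta M(h,z))_+\le\delta$ for all rows $h$.*

*(ii) For every $\nu$, some $M\in\mathcal M$ satisfies $\mathbb E_{h\sim\nu}(1-\Gamma_\delta M(h,z))_+\le\delta$ for all points $z$.*

**Why the exponent is $\sqrt\rho$.** As in the minimax proof of the hard-core lemma (Impagliazzo, 1995), it suffices to hit every set of entries of density at least $\delta$. Pass to a rectangle maximizing the density of the set times the $\theta$th power of the rectangle's mass. This is a standard density-increment device; compare Kelley et al. (2024). The rectangle has mass at least $\delta^{1/\theta}$, and inside it the set is uniform to within $O(\theta)$ against all rectangles. Lemma 2 applies once this error is below $1/\sqrt\rho$. Appendix A gives the proof.

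## 4. Dimension at a given rectangle ratio

**Theorem 4 (Upper bound)** *For every $\rho\ge1$, every $\rho$-class on $Q$ points has $\mathrm{dc}(\mathcal H)=O\big(Q^{1-1/(260\sqrt\rho)}\big)$, with an absolute implied constant.*

**Why approximate covering gives an exact representation.** The matrix $\Gamma_\delta A\circ M$ from Theorem 3(i) never has the wrong sign. Each row can be brought to margin one by a correction of Euclidean norm at most $\sqrt{\delta Q}$. Discarding the small singular directions of the factorization adds a second error of that size. By (2), one subspace of dimension $O(\sqrt\delta\,Q)$ approximates all such errors at every point. Appendix B gives the details.

### 4.1. The disagreement template

Fix $\rho\ge256$ and $K=Q$, and put
$$q=\lfloor\sqrt\rho/2\rfloor,\qquad L=\lceil16\ln Q\rceil,\qquad p=(1-1/q)^L .$$
Give the rows and points independent uniform words $y_h,x_z\in\{1,\dots,q\}^L$. The *disagreement template* is
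$$J=\{(h,z):\ y_h(i)\ne x_z(i)\text{ for all }i\}.$$
Viewing a word as a set of position–letter pairs makes $J$ a random submatrix of disjointness. When $q\approx L$, the set sizes are the square root of the universe size, as in Babai et al. (1986). A *flip* of a set of entries is any table that is positive outside that set.

**Proposition 5 (Rectangles after every flip)** *With probability at least $0.99$ over the words, every flip of $J$ is a $\rho$-class. The events $(h,z)\in J$ are pairwise independent, and each has probability*
$$p\ge\tfrac45\,Q^{-43/\sqrt\rho}.\tag{3}$$

The property required of the words is that they form a strong seeded extractor. It follows from the usual union bound (see Vadhan, 2012). To turn free entries into dimension, we use the restricted count of Mausberg (2026, Lemmas 7 and 15). Let $c_\eta=1-h_2(\eta)$, where $h_2$ is binary entropy.

**Lemma 6 (Counting on free entries; Mausberg)** *For $0\le\eta<1/2$, every set of $I$ entries of a $Q\times Q$ table has a flip with $\mathrm{dc}_\eta\ge c_\eta^2I/(128Q)$.*

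**Theorem 7 (Lower bound)** *Let $\rho\ge256$ and $0\le\eta<1/2$. Every set $G$ of entries of a $Q\times Q$ table has a flip that is a $\rho$-class and satisfies*
$$\min\{\mathrm{dc},\ \mathrm{dc}^{\mathrm{pr}},\ \mathrm{dc}_\eta\}=\Omega_\eta\big(|G|\,Q^{-1-43/\sqrt\rho}\big).$$
*In particular, these dimensions can be $\Omega_\eta(Q^{1-43/\sqrt\rho})$. With VC dimension at most two, they can be $\Omega_\eta(Q^{1/2-43/\sqrt\rho})$.*

Appendix C proves all three statements. Square tables of VC dimension two have sign-rank $O(\sqrt Q)$ (Alon et al., 2016). So if one keeps the VC dimension of the incidence classes, the exponent $1/3$ can be raised to any value below $1/2$ at constant $\rho$, and to no value above $1/2$.

## 5. The tolerance of a rectangle learner

We regard $M(h,z)$ as the confidence with which row $h$ predicts at $z$, as in the specialists framework of Freund et al. (1997). The learner runs Hedge (Freund and Schapire, 1997) on the confidence-weighted mistakes. One query estimates these mistakes for all rows simultaneously.

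**The algorithm.** Fix a rule assigning a soft rectangle $M_\nu$ to each prior $\nu$ on the rows. Let $\nu_1$ be uniform and put $\lambda=\sqrt{2\ln K/m}$. In round $t=1,\dots,m$, form the matrix
$$B_t(h,(z,y))=M_{\nu_t}(h,z)\,\mathbf 1\{h(z)\ne y\}=\tfrac12\big(M_{\nu_t}(h,z)-y\,h(z)M_{\nu_t}(h,z)\big).$$
The second expression shows that $\gamma_2(B_t)\le1$. Draw sign vectors $\sigma_t,\psi_t$ from Grothendieck's representation of $B_t$. Query $\psi_t$, clip the answer to a number $a_t\in[-1,1]$, and set
$$\nu_{t+1}(h)\propto\nu_t(h)\exp(-\lambda\,\sigma_t(h)\,a_t).$$
At the end, let $\hat\nu$ be a uniformly random member of $\nu_1,\dots,\nu_m$.

**Lemma 8 (Weighted mistakes)** *For every instance and every valid oracle,*
$$\mathbb E_{\hat\nu}\ \mathbb E_{h\sim\hat\nu,\,z\sim D}\big[M_{\hat\nu}(h,z)\,\mathbf 1\{h(z)\ne h^*(z)\}\big]\le4\tau+\sqrt{8\ln K/m}.$$

Lemma 2 and minimax provide a rule whose total confidence is at least $1/(2\sqrt\rho)$ at every point. A weighted majority vote then gives the following learner. Appendix D proves the lemma and the theorem.

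**Theorem 9 (Improper learner)** *For $0<\varepsilon<1/2$, every $\rho$-class has a randomized learner with*
$$m=\lceil512\,\rho\,\varepsilon^{-2}\ln K\rceil,\qquad\tau=\varepsilon/(32\sqrt\rho).$$

At fixed $\varepsilon$, this has the query order of Mausberg (2026, Theorem 3), with tolerance of order $1/\sqrt\rho$ in place of $1/\rho$. As $\varepsilon\to0$, the earlier learner uses fewer queries. A standard shattering argument shows that little further gain in tolerance is possible.

**Proposition 10 (Tolerance lower bound)** *For $\rho\ge8$ there is a $\rho$-class with $\log_2K\le\rho$ on which every learner with $0<\varepsilon\le1/8$ has*
$$m\ge\tfrac16\exp\big(\rho\tau^2/(512\varepsilon^2)\big).$$

A query bound polynomial in $\rho$, $\log K$, and $1/\varepsilon$ therefore forces $\tau=O\big(\varepsilon\sqrt{\log(\rho/\varepsilon)/\rho}\big)$. The proof is in Appendix E.

## 6. The cost of proper learning

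The proper learner for the incidence classes relies on two rows sharing at most one negative point. Rectangles alone also permit proper learning, but at a cost that is exponential in $\sqrt\rho$.

**Theorem 11 (Proper learning)** *Let $0<\varepsilon\le1/32$. Every $\rho$-class has a randomized proper learner with $m/\tau^2\le\varepsilon^{-O(\sqrt\rho)}\ln K$. If $\rho$ exceeds an absolute constant, there is a $\rho$-class with*
$$K=Q=\big\lfloor(16\varepsilon)^{-\sqrt\rho/43}\big\rfloor$$
*on which every proper learner has $m/\tau^2\ge Q^{2/5}/16\ge\varepsilon^{-\Omega(\sqrt\rho)}\ln K$.*

**Why a consistent row is hard to find.** Take a random flip of the disagreement template. Start from the uniform marginal, delete the target's negative points, and double the weight of its positive template points. Every label is now positive, so an improper learner has nothing to do. Every other row has loss $\Omega(p)$. The marginal differs from uniform only through the target's random signs, and each query detects these signs for few targets.

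At $\varepsilon=1/32$, this gives classes on at most $2^n$ points that are improperly learnable with $O(n^3)$ queries of tolerance $\Omega(1/n)$, while proper learning requires $m/\tau^2=2^{\Omega(n)}$. Appendix D proves the upper bound and Appendix E the lower bound.

## 7. Discussion

The two exponents in Theorem 1 are determined up to constant factors, which we have not optimized. The tolerance bounds differ by the square root of a logarithm, and we do not know the optimal number of queries at tolerance $\varepsilon/\sqrt\rho$. The high-dimension tables are random, and we claim no running-time bound for the learners. The dimension upper bound uses the rectangle hypothesis, so it makes no statement about classes that are learnable for other reasons.

## Appendix A. Proof of the covering theorem

Put $\theta=1/(32\sqrt\rho)$. Fix $\nu$ and $\mu$, and take expectations under $\pi=\nu\times\mu$.

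### A.1. Hitting a dense set

We show that for every matrix $W$ with entries in $[0,1]$ and mean $w>0$, some $M\in\mathcal M$ satisfies
$$\mathbb E[WM]\ge\frac{w^{1/\theta}}{4\sqrt\rho}.\tag{4}$$

Among all rectangles of positive mass, monochromatic or not, choose $R$ to maximize $\mathbb E[W\mid R]\,\pi(R)^\theta$. Write $d=\mathbb E[W\mid R]$. Comparison with the whole table gives $d\,\pi(R)^\theta\ge w$. Since $d\le1$ and $\theta\le1$,
$$d\,\pi(R)\ge d^{1/\theta}\pi(R)\ge w^{1/\theta}.\tag{5}$$

Let $R'\subseteq R$ be a rectangle of relative mass $x$. Maximality and the weighted AM–GM inequality give
$$\mathbb E[W\mathbf 1_{R'}\mid R]\le d\,x^{1-\theta}\le d\,(x+\theta).$$
Hence $Z=W/d-1$ satisfies $\mathbb E[Z\mid R]=0$ and $\mathbb E[Z\mathbf 1_{R'}\mid R]\le\theta$.

On $R$, a product $\sigma(h)\psi(z)$ of sign vectors equals $2\mathbf 1_{R_1}+2\mathbf 1_{R_2}-1$ for two subrectangles $R_1,R_2$. Thus $\mathbb E[Z\sigma\psi\mid R]\le4\theta$. Replacing $\sigma$ by $-\sigma$ bounds the absolute value. By Grothendieck's inequality,
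$$\big|\mathbb E[ZM\mid R]\big|\le8\theta=\frac1{4\sqrt\rho}\qquad(M\in\mathcal M).$$

Apply Lemma 2 to $\pi$ conditioned on $R$, which is again a product distribution. The resulting $M$ has
$$\mathbb E[WM\mid R]=d\,\big(\mathbb E[M\mid R]+\mathbb E[ZM\mid R]\big)\ge\frac d{4\sqrt\rho}.$$
Since $WM\ge0$ outside $R$, inequality (5) gives (4).

### A.2. Two applications of minimax

Write $\Gamma=\Gamma_\delta=4\sqrt\rho\,\delta^{-1/\theta}$. With $W$ ranging over matrices with entries in $[0,1]$,
$$\min_{M\in\mathcal M}\mathbb E(1-\Gamma M)_+=\min_{M}\max_W\mathbb E[W(1-\Gamma M)]=\max_W\min_{M}\mathbb E[W(1-\Gamma M)].$$
If $\mathbb EW\le\delta$, the choice $M=0$ gives a value at most $\delta$. Otherwise (4) supplies $M$ with $\Gamma\,\mathbb E[WM]\ge1$, and the value is at most zero. Therefore
$$\min_{M\in\mathcal M}\mathbb E_{\nu\times\mu}(1-\Gamma M)_+\le\delta\qquad\text{for all }\nu,\mu .$$
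This expectation is continuous, convex in $M$, and linear in each of $\nu$ and $\mu$. Minimax in $(M,\nu)$ with $\mu$ fixed proves (i). Minimax in $(M,\mu)$ with $\nu$ fixed proves (ii). ∎

## Appendix B. From covering to exact representation

We prove Theorem 4. If $\rho\ge\ln^2Q$, the claimed bound is $\Omega(Q)$ and follows from $\mathrm{dc}\le Q$. Assume $\rho<\ln^2Q$, and put
$$\delta=Q^{-1/(130\sqrt\rho)},\qquad\Gamma=\Gamma_\delta,\qquad k=\lceil\Gamma^2/\delta\rceil,\qquad j=\lceil C_1\sqrt\delta\,Q\rceil,$$
where $C_1=\max\{1,5C_0^2\}$. Then
$$\Gamma^2/\delta\le16\rho\,\delta^{-65\sqrt\rho}\le16\sqrt Q\,\ln^2Q=O(Q^{3/4}),\qquad j=O\big(Q^{1-1/(260\sqrt\rho)}\big).$$
It suffices to prove $\mathrm{dc}\le k+j$, and we may assume $j\le Q$.

Take $M$ from Theorem 3(i) with $\mu$ uniform. Write $A(h,z)M(h,z)=\langle u_h,v_z\rangle$ with vectors of norm at most one, and let $V$ be the matrix with rows $v_z$. Define vectors in $\mathbb R^X$ by
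$$e_h(z)=h(z)\,(1-\Gamma M(h,z))_+,\qquad g_h=\Gamma Vu_h+e_h .$$
Then
$$h(z)\,g_h(z)=\max\{1,\Gamma M(h,z)\}\ge1.\tag{6}$$
Since $M\ge0$, we have $|e_h(z)|\le1$. Hence $\|e_h\|_2^2\le\|e_h\|_1\le\delta Q$.

The squared singular values of $V$ sum to at most $Q$, so all but the largest $k$ are at most $Q/k$. Let $E_1$ be spanned by the top $k$ left singular vectors, or by all of them if there are fewer. The Euclidean distance from $\Gamma Vu_h$ to $E_1$ is at most $\Gamma\sqrt{Q/k}\le\sqrt{\delta Q}$. Consequently
$$g_h=f_h+r_h,\qquad f_h\in E_1,\qquad\|r_h\|_2\le2\sqrt{\delta Q}.$$

Let $E_2$ be the subspace in (2). Since $j\ge\sqrt\delta\,Q$, we have $\ln(eQ/j)\le1+\ln\delta^{-1/2}\le\delta^{-1/2}$. The squared $\ell_\infty$ distance from $r_h$ to $E_2$ is therefore at most
$$C_0^2\cdot\frac{\delta^{-1/2}}{C_1\sqrt\delta\,Q}\cdot4\delta Q=\frac{4C_0^2}{C_1}<1 .$$
Thus some vector of $E_1+E_2$ differs from $g_h$ by less than one at every point. By (6), it has strictly the signs of $h$. Neither subspace depends on $h$, so $\mathrm{dc}\le k+j$. ∎

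## Appendix C. The disagreement template

### C.1. Nearly uniform letters

Put $t=16q$, and call a distribution *light* if all its atoms have mass at most $1/t$. For a distribution $\mu$ on points, let $\mu_i$ be the law of the letter $x_z(i)$ when $z\sim\mu$. Let $U$ be uniform on the alphabet. We claim that, except with probability $(2/e)^{qL}$ over the words, every light $\mu$ satisfies
$$\frac1L\sum_{i=1}^Ld_{\mathrm{TV}}(\mu_i,U)\le\frac14.\tag{7}$$

If $Q<t$, there are no light distributions. Otherwise each light distribution is a mixture of uniform distributions on $t$-element sets. The left side of (7) is convex in $\mu$, so it suffices to treat these uniform distributions. For a $t$-element set $S$, the left side is the maximum, over sets $B$ of position–letter pairs, of
$$\frac1{tL}\sum_{z\in S}\sum_{i=1}^L\mathbf 1\{(i,x_z(i))\in B\}-\frac{|B|}{qL}.$$
For fixed $S$ and $B$, this is a centered average of $tL$ independent indicators. By Hoeffding's inequality it exceeds $1/4$ with probability at most $e^{-tL/8}=e^{-2qL}$. There are at most $Q^t\le e^{qL}$ choices of $S$ and $2^{qL}$ choices of $B$. The claim follows.

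The same bound holds for the row words. Since $q\ge8$ and $L\ge12$, both conclusions hold with probability at least $0.99$.

### C.2. Proof of Proposition 5

Assume both conclusions, and fix a flip of $J$ and distributions $\nu,\mu$.

If some row has mass above $1/t$, take that row with the heavier of its two label sets. This monochromatic rectangle has mass at least $1/(32q)\ge1/(4q^2)$. A point of mass above $1/t$ is treated symmetrically.

Otherwise both distributions are light. By (7) and the triangle inequality, some position $i$ has $d_{\mathrm{TV}}(\mu_i,\nu_i)\le1/2$. Equivalently, $\sum_a\min\{\mu_i(a),\nu_i(a)\}\ge1/2$. Some letter $a$ therefore has mass at least $1/(2q)$ under both laws. The rectangle
$$\{h:y_h(i)=a\}\times\{z:x_z(i)=a\}$$
avoids $J$, so it is positive in every flip. Its mass is at least $1/(4q^2)$.

In every case the mass is at least $1/(4q^2)\ge1/\rho$.

Conditional on either of its two words, an entry belongs to $J$ with probability exactly $p$. Two distinct entries share at most one word and are independent given that word. This proves pairwise independence. Finally, $q-1\ge\max\{7,\,3\sqrt\rho/8\}$, so
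$$p\ge e^{-L/(q-1)}\ge e^{-1/7}\,Q^{-16/(q-1)}\ge\tfrac45\,Q^{-43/\sqrt\rho}.\qquad∎$$

### C.3. Proof of Lemma 6

We include Mausberg's argument for completeness. Write $c=c_\eta$ and $s=\lfloor c^2I/(64Q)\rfloor$. If $s=0$, the claim follows from $\mathrm{dc}_\eta\ge1$. Assume $s\ge1$.

The entries of a matrix of rank at most $s$ are quadratic polynomials in $v=2Qs\le c^2I/32$ variables. The function $x\log_2(8e/x)$ increases on $(0,1]$. By Warren's theorem, the binary logarithm of the number of strict patterns on the $I$ entries is at most
$$\frac{c^2I}{32}\log_2\frac{256e}{c^2}\le\frac{cI}2 .$$
A Hamming ball of radius $\eta I$ has at most $2^{(1-c)I}$ elements. Some assignment of signs therefore differs from all these patterns in more than $\eta I$ entries. Use it as the flip.

Suppose this flip has $\mathrm{dc}_\eta=d$. For each row with at least one free entry, apply the definition to the uniform marginal on its free entries. Summing, with each row weighted by its number of free entries, shows that one feature map makes at most $\eta I$ mistakes on them in total. Adding a small positive constant to all scores makes the signs strict and raises the rank by at most one. Hence $d+1>s$, and $d\ge s\ge c^2I/(128Q)$. ∎

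### C.4. Proof of Theorem 7

If $p|G|<8$, then (3) shows that the claimed bound is $O(1)$, and the all-positive table suffices. Otherwise, pairwise independence and Chebyshev's inequality give
$$\Pr\big[\,|J\cap G|<p|G|/2\,\big]\le\frac4{p|G|}\le\frac12 .$$
Fix words for which $|J\cap G|\ge p|G|/2$ and every flip of $J$ is a $\rho$-class.

Apply Lemma 6 to $J\cap G$ at error $\eta'=\max\{\eta,1/4\}$. The resulting table is a flip of both $J$ and $G$, and it has
$$\mathrm{dc}_{\eta'}\ge\frac{c_{\eta'}^2\,p\,|G|}{256\,Q}.$$
Both $\mathrm{dc}$ and $\mathrm{dc}_\eta$ are at least $\mathrm{dc}_{\eta'}$, and (1) gives $\mathrm{dc}^{\mathrm{pr}}\ge\mathrm{dc}_{\eta'}/2$. With (3), this proves the general bound. Taking $G$ to be the whole table gives the first special case.

For the second, let $k$ be the power of two with $k^2\le Q<4k^2$. We may assume $k\ge2$. Let $G$ be the incidence relation between the $k^2$ nonvertical lines and the $k^2$ points of $\mathbb F_k^2$, padded with empty rows and columns. Then $|G|=k^3\ge Q^{3/2}/8$. Shattering three points would require two distinct rows with two common negative points, which no flip of $G$ has. ∎

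## Appendix D. Analysis of the learners

### D.1. Proof of Lemma 8

Put $\ell_t(h)=\sigma_t(h)a_t\in[-1,1]$. Hoeffding's lemma gives
$$\ln\mathbb E_{\nu_t}e^{-\lambda\ell_t}\le-\lambda\,\mathbb E_{\nu_t}\ell_t+\lambda^2/2 .$$
The left sides sum to $\ln\big(K^{-1}\sum_he^{-\lambda\sum_t\ell_t(h)}\big)$. Keeping only the target's term shows that, on every execution,
$$\sum_{t=1}^m\big(\mathbb E_{\nu_t}\ell_t-\ell_t(h^*)\big)\le\frac{\ln K}\lambda+\frac{\lambda m}2=\sqrt{2m\ln K}.\tag{8}$$

Let $b_t(h)=\mathbb E_{z\sim D}B_t(h,(z,h^*(z)))$, so that $b_t(h^*)=0$. Clipping does not increase the oracle's error, and $|\sigma_t(h)|=1$. Conditional on the history before round $t$, we therefore have
$$\big|\mathbb E\,\ell_t(h)-b_t(h)/2\big|\le\tau\qquad\text{for every }h,$$
whichever valid answer the oracle selects. The conditional expectation of the $t$th term of (8) is thus at least $\frac12\mathbb E_{\nu_t}b_t-2\tau$. Taking expectations in (8) and multiplying by $2/m$ proves the lemma. ∎

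### D.2. Proof of Theorem 9

For each $\nu$, Lemma 2 and minimax in $(M,\mu)$ give $M_\nu\in\mathcal M$ with
$$\mathbb E_{h\sim\nu}M_\nu(h,z)\ge\frac1{2\sqrt\rho}\qquad(z\in X).$$
Run the algorithm with this rule, and output
$$g(z)=\mathrm{sign}\ \mathbb E_{h\sim\hat\nu}\big[M_{\hat\nu}(h,z)\,h(z)\big].$$
If $g(z)\ne h^*(z)$, the mistaken rows carry at least half of the total confidence at $z$, hence at least $1/(4\sqrt\rho)$. By Lemma 8, the expected loss is at most
$$4\sqrt\rho\,\big(4\tau+\sqrt{8\ln K/m}\big)\le\varepsilon/2+\varepsilon/2.\qquad∎$$

### D.3. The upper bound in Theorem 11

Let $\Gamma=\Gamma_{\varepsilon/2}$, and take $M_\nu$ from Theorem 3(ii) with $\delta=\varepsilon/2$. Run the algorithm and output a row drawn from $\hat\nu$. At every entry,
$$\mathbf 1\{h(z)\ne h^*(z)\}\le\Gamma M_{\hat\nu}(h,z)\,\mathbf 1\{h(z)\ne h^*(z)\}+(1-\Gamma M_{\hat\nu}(h,z))_+ .$$
By Lemma 8, the expected loss is at most $\Gamma\big(4\tau+\sqrt{8\ln K/m}\big)+\varepsilon/2$. This is at most $\varepsilon$ when
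$$\tau=\varepsilon/(16\Gamma),\qquad m=\lceil128\,\Gamma^2\varepsilon^{-2}\ln K\rceil .$$
Since $\Gamma=4\sqrt\rho\,(2/\varepsilon)^{32\sqrt\rho}=\varepsilon^{-O(\sqrt\rho)}$, the bound follows. ∎

## Appendix E. Query lower bounds

Both proofs use the reference-answer argument of Kearns (1998) and Blum et al. (1994). Fix a prior on instances and a reference value $\bar\psi$ for each query $\psi$. Suppose that, for each query, the true expectation differs from $\bar\psi$ by more than $\tau$ with prior probability at most $\beta$. Let the oracle return $\bar\psi$ when this is valid, and the true expectation otherwise.

For a fixed seed, feeding the learner the reference values determines at most $m$ queries. Outside a set of instances of prior probability at most $m\beta$, all these answers are valid. On all remaining instances the learner returns the same predictor.

### E.1. Proof of Proposition 10

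Let $v=\lfloor\rho/2\rfloor-1\ge\rho/4$. Take $X=\{0,1,\dots,v\}$ and all $2^v$ functions with $h(0)=+1$. A heaviest point, together with the rows taking its more likely label, is a monochromatic rectangle of mass at least $1/(2(v+1))\ge1/\rho$.

Choose the target uniformly. Let the marginal give mass $8\varepsilon/v$ to each of $1,\dots,v$ and the remainder to $0$. The expectation of a query has the form
$$\bar\psi+\frac{8\varepsilon}v\sum_{i=1}^vc_i\,h^*(i),\qquad c_i=\frac{\psi(i,+1)-\psi(i,-1)}2\in[-1,1],$$
where $\bar\psi$ does not depend on the target. Hoeffding's inequality allows $\beta=2\exp\big(-v\tau^2/(128\varepsilon^2)\big)$.

A fixed predictor's loss on $\{1,\dots,v\}$ averages $4\varepsilon$ over targets and never exceeds $8\varepsilon$. The learner's average loss is therefore at least $4\varepsilon-8\varepsilon m\beta$. Success requires $m\beta\ge3/8$, which gives the stated bound. ∎

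### E.2. The lower bound in Theorem 11

**Parameters.** Let $Q=\lfloor(16\varepsilon)^{-\sqrt\rho/43}\rfloor$. By (3), $p\ge12\varepsilon$. Since $(16\varepsilon)^{-1}\ge\varepsilon^{-1/5}\ge2$, taking $\rho$ large makes $Q$ as large as needed, uniformly in $\varepsilon$. It also gives $p\ge\frac45Q^{-1/4}$. Put $\xi=Q^{-2/5}$. We may then assume $\xi\le p/20$.

**The table.** Draw the words, and give the entries of $J$ independent fair signs. Write $\langle f,g\rangle=Q^{-1}\sum_zf(z)g(z)$, and define
$$F_h(z)=h(z)\,\mathbf 1\{(h,z)\in J\},\qquad N_h(z)=\mathbf 1\{h(z)=-1\}.$$
We require, for all distinct row indices $h,h'$,
$$\langle N_h,1\rangle\ge p/2-\xi,\qquad|\langle F_h,1\rangle|,\ |\langle F_h,F_{h'}\rangle|,\ |\langle F_h,N_{h'}\rangle|\le\xi.\tag{9}$$
Given the word $y_h$, the values $N_h(z)$ are independent with mean $p/2$. Given all words and the signs of row $h'$, each of the other three quantities is an average of independent centered variables in $[-1,1]$. Each of these at most $4Q^2$ requirements therefore fails with probability at most $2\exp(-Q^{1/5}/2)$. Together with Proposition 5, this gives a $\rho$-class satisfying (9). Fix it.

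**The instances.** Choose the target $h$ uniformly, with marginal
$$D_h(z)=\frac{1+F_h(z)}{Q\,(1+\langle F_h,1\rangle)} .$$
This marginal vanishes on the negative points of $h$. Any other row $h'$ has loss
$$\frac{\langle1+F_h,\,N_{h'}\rangle}{1+\langle F_h,1\rangle}\ge\frac{p/2-2\xi}{1+\xi}\ge\frac p3\ge4\varepsilon.\tag{10}$$

**The queries.** All labels are positive, so regard a query as a function $\psi$ of $z$ alone, and put $\bar\psi=\langle\psi,1\rangle$. Then
$$\big|\mathbb E_{D_h}\psi-\bar\psi\big|=\frac{|\langle F_h,\psi-\bar\psi\rangle|}{1+\langle F_h,1\rangle}\le2\,|\langle F_h,\psi-\bar\psi\rangle| .$$
By (9), the Gram matrix of the vectors $F_h$ has operator norm at most $1+Q\xi\le2Q\xi$. Also $\langle\psi-\bar\psi,\psi-\bar\psi\rangle\le1$. The squared deviations above thus sum over $h$ to at most $8Q\xi$, and we may take $\beta=8\xi/\tau^2$.

A proper output is the target of only one instance. By (10), the learner's average loss is at least $4\varepsilon(1-m\beta-1/Q)$. Success requires $m\beta\ge1/2$, and hence
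$$m/\tau^2\ge\frac1{16\xi}=\frac{Q^{2/5}}{16}.$$
Finally, $K=Q\ge\frac12\varepsilon^{-\sqrt\rho/215}$ and $Q$ is large, so the right side is at least $\varepsilon^{-c\sqrt\rho}\ln K$ for an absolute constant $c>0$. ∎
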